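# Complexity of the Interval Gaussian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is proved that the interval Gaussian algorithm with partial pivoting, performed in exact arithmetic, may produce an overestimation doubly exponential in the system size $n$, even for well-conditioned systems with a single nondegenerate interval coefficient. For data of polynomial length, no faster than doubly exponential growth is possible. For integer data bounded by $H\ge n^25^n$, the worst-case length of a computed endpoint is $\Theta(3^n\log H)$, so the exact algorithm is not polynomial-time. Deciding its feasibility is polynomial-time equivalent to PosSLP.

**Keywords**

Linear interval equations, interval Gaussian algorithm, overestimation, bit complexity, PosSLP

## 1 Introduction

The interval Gaussian algorithm is the classical direct method for a square system of linear interval equations

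$$A^Ix=b^I, \tag{1.1}$$

where $A^I=[A_c-\Delta,A_c+\Delta]$. Unless it meets a pivot containing zero, it returns an *enclosure*, i.e. an interval vector $[\underline y,\overline y]$ containing the solution set

$$X=\{x;\ Ax=b\text{ for some }A\in A^I,\ b\in b^I\}.$$

Its overestimation is measured against the narrowest enclosure $[\underline x,\overline x]$.

Rohn [13] proved that it is NP-hard to keep the overestimation of an enclosure below a polynomial in the size $n$, even if $\Delta$ has one nonzero row and $\varrho(|A_c^{-1}|\Delta)=0$ (see also Kreinovich and Lakeyev [8]). As a first application, he concluded that the interval Gaussian algorithm exceeds every such polynomial unless P=NP. In his proof the right-hand side is scaled by the required overestimation. In the later explicit example [14], whose size is fixed, the overestimation also comes from parameters in the data. Growth exponential in $n$ has been known since the experiments of Wongwises [17]; see Neumaier [11] and Rump [15]. We know of no earlier example with doubly exponential growth.

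In this paper we determine how far Rohn's conclusion can be strengthened. We prove three results on the exact algorithm, without pivoting or with partial pivoting.

- The overestimation may be doubly exponential in $n$, and for data of polynomial length it cannot be larger (Theorem 1). In the examples, $\varrho(|A_c^{-1}|\Delta)=0$, each $A\in A^I$ has condition number at most 9, and $X$ is a single point.
- For integer data bounded by $H\ge n^25^n$, the worst-case length of a computed endpoint is $\Theta(3^n\log H)$ (Theorem 2).
- Deciding whether the algorithm is feasible is polynomial-time equivalent to PosSLP, the problem of testing positivity of an integer given by a straight-line program (Theorem 3).

No complexity conjecture is assumed, and each lower bound uses only *one* nondegenerate interval coefficient.

The algorithm is called polynomial-time in [13, Section 4]. This is true of its number of arithmetic operations, and for real Gaussian elimination it is also true of the number of bit operations (Edmonds [5]). By Theorem 2, Edmonds' result does not extend to intervals. The conclusion drawn in [13] is unaffected, since on the systems used there the multipliers are real and the running time is polynomial. Exponential growth of operands in a different setting, elimination over the integers, was found by Fang and Havas [7]. Three applications follow the main results.

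## 2 Preliminaries

For an interval $a$, let $|a|$ and $\langle a\rangle$ be the largest and the smallest absolute value of its elements. For a real or interval matrix we put $\|A\|=\max_i\sum_j|a_{ij}|$. The $i$th unit vector is denoted by $e_i$. Except in Section 5, all interval operations are exact.

The algorithm [2], [11] starts from the augmented matrix $(a^{(1)}_{ij})=(A^I,b^I)$ and computes

$$a^{(k+1)}_{ij}=a^{(k)}_{ij}-a^{(k)}_{ik}a^{(k)}_{kj}/a^{(k)}_{kk}\qquad(k<i\le n,\ k<j\le n+1), \tag{2.1}$$

$$y_k=[\underline y_k,\overline y_k]=\Big(a^{(k)}_{k,n+1}-\sum_{j=k+1}^na^{(k)}_{kj}y_j\Big)\Big/a^{(k)}_{kk}\qquad(k=n,\dots,1). \tag{2.2}$$

It is *feasible* if none of the $n$ pivots $a^{(k)}_{kk}$ contains zero. Under partial pivoting, step $k$ is preceded by exchanging row $k$ with the first row $i\ge k$ that maximizes $\langle a^{(k)}_{ik}\rangle$. We call the $k$th pivot ($k<n$) *dominant* if

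$$\langle a^{(k)}_{kk}\rangle>|a^{(k)}_{ik}|\quad\text{for all }i>k.$$

In that case no exchange takes place, and the same is true of rules that compare magnitudes or midpoints.

We need a quantitative form of the well-known feasibility for diagonally dominant matrices [1].

**Proposition 1** *If $\|B^I-I\|\le\frac14$, then every reduced matrix computed from $B^I$ by (2.1) satisfies the same inequality. In particular, all pivots lie in $[\frac34,\frac54]$.*

*Proof.* Let $\delta=|b_{11}-1|$. The first step removes $|b_{i1}|$ from the $i$th row sum of $|B^I-I|$ and adds at most $|b_{i1}|(\frac14-\delta)/(1-\delta)\le|b_{i1}|$. The rest follows by induction. □

A *straight-line program* defines integers $\nu_0=1,\nu_1,\dots,\nu_\ell$, where each $\nu_k$ with $k\ge1$ is the sum, difference or product of two earlier terms, possibly equal ones. The problem PosSLP asks whether $\nu_\ell>0$. We shall use the following result [3, Proposition 1.1].

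**Proposition 2** *A decision problem with binary input is solvable in polynomial time with an oracle for PosSLP if and only if it is solvable in polynomial time by a constant-free Blum–Shub–Smale machine, i.e. with exact arithmetic operations and comparisons at unit cost.*

Finally, for rational $\varepsilon>0$ let $G_\varepsilon$ be the family of systems (1.1) of size $n\ge3$ with these properties:

(a) the first row of $A^I$ is $(1,[-\varepsilon,\varepsilon],0,\dots,0)$, and all other coefficients are rational numbers;

(b) each $A\in A^I$ is nonsingular, with $\|A\|\le3$ and $\|A^{-1}\|\le3$;

(c) $\varrho(|A_c^{-1}|\Delta)=0$;

(d) $b^I$ is the last column of $A^I$;

(e) the first $n-1$ pivots are dominant.

By (a), (b) and (d), such a system has $\underline x=\overline x=e_n$. By (e), the algorithm runs in the same way with and without partial pivoting.

## 3 Auxiliary results

Throughout this section,

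$$\eta=\tfrac1{16},\qquad\kappa=\eta^2/2,\qquad0<\varepsilon\le\eta,$$

and $\varepsilon$ and all coefficients are rational. We show that the algorithm can be made to carry out arithmetic computations in the endpoints of its intervals. Storing a quantity together with its complement, up to a common scale factor, is a familiar device in PosSLP reductions (cf. Etessami and Yannakakis [6]). Boolean circuits were simulated by real elimination in Vavasis [16], by means of the choice of pivots. Here the pivot order is fixed, and the work is done by the identity (3.4) below.

An interval is *available* from an interval vector $Z$ if it is given as $p^TZ+d$ with $\|p\|_1\le\eta$ and $|d|\le\eta$. An *instruction* replaces $Z$ by a vector $Z'$, of any dimension, with components

$$Z'_i=\frac{\eta N_i}{1+D}+t_i. \tag{3.1}$$

Here $D=p^TZ+d$ and the components $N_i$ of $N=PZ+c$ are available from $Z$, and $|t_i|\le\eta$. The instruction is specified by its coefficients $p,d,P,c,t$.

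**Proposition 3** *Let $T$ instructions lead from $Z^0=[-\varepsilon,\varepsilon]$ to $Z^1,\dots,Z^T$, and let $D^*$ be available from $Z^T$. From their coefficients one can write down an interval matrix $B^I$ of size $\sum_{j=0}^T(1+\dim Z^j)$ which has property (a), satisfies $\|B^I-I\|\le\frac14$, and has the last pivot $1+D^*$.*

*Proof.* Order the unknowns as $\xi^0,u_1,\xi^1,u_2,\dots,\xi^T,u_{T+1}$, where each $u_j$ is a scalar and $\xi^j$ has the dimension of $Z^j$. Let $p_j,d_j,P_j,c_j,t_j$ be the coefficients of the $j$th instruction, and let $D^*=p_*^TZ^T+d_*$. The rows of $B^I$ are given by the following linear forms ($j=1,\dots,T$):

$$\begin{array}{ll}
\text{row of }\xi^0:&\xi^0-Z^0u_1,\\
\text{row of }u_j:&p_j^T\xi^{j-1}+(1+d_j)u_j-\eta u_{j+1},\\
\text{rows of }\xi^j:&-P_j\xi^{j-1}-c_ju_j+\xi^j-t_ju_{j+1},\\
\text{row of }u_{T+1}:&p_*^T\xi^T+(1+d_*)u_{T+1}.
\end{array}$$

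Then (a) holds and $\|B^I-I\|\le3\eta<\frac14$.

Suppose that when $\xi^{j-1}$ is about to be eliminated, its rows read $\xi^{j-1}-Z^{j-1}u_j$ and all later rows are unchanged. This is true for $j=1$. Eliminating $\xi^{j-1}$ changes only the column of $u_j$. Its diagonal entry becomes $1+D$, and its entries in the rows of $\xi^j$ become $-N_i$, where $D$ and $N_i$ belong to the $j$th instruction. Eliminating $u_j$ then turns the rows of $\xi^j$ into $\xi^j-Z^ju_{j+1}$ by (3.1), and changes no other row. Hence the supposition holds for all $j\le T+1$, and eliminating $\xi^T$ leaves the pivot $1+D^*$. □

Let $0<s\le\eta$. We say that an interval vector *holds* $z\in\mathbb R^q$ *at level* $s$ if $\|z\|_\infty\le s$ and its $2q+1$ components are

$$[-s,s],\qquad[-s,s+z_i],\qquad[-s,s-z_i]\qquad(i=1,\dots,q).$$

From such a vector, the interval

$$[\,c-\lambda s+f^Tz,\ c+\lambda s+g^Tz\,] \tag{3.2}$$

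is available whenever $\|f\|_1+\|g\|_1\le\lambda\le\eta$ and $|c|\le\eta$. Indeed, it equals

$$c+(\lambda-\|f\|_1-\|g\|_1)[-s,s]-\sum_i|f_i|\,[-s,s-z_i\operatorname{sgn}f_i]+\sum_i|g_i|\,[-s,s+z_i\operatorname{sgn}g_i].$$

The coefficients of this combination do not depend on $z$.

Call a map $z\mapsto z'$ *elementary* if each component of $z'$ has one of the forms

$$f^Tz\qquad\text{or}\qquad\frac{f^Tz}{1+g^Tz},\qquad\text{where }\|f\|_1\le\kappa,\ \|g\|_1\le\kappa. \tag{3.3}$$

The vector $f$ may vary with the component, whereas $g$ is common to all of them.

**Proposition 4** *Given an elementary map and a level $s$, one can construct in polynomial time an instruction, independent of $z$, which transforms a vector holding $z$ at level $s$ into one holding $z'$ at level $s'=\eta^2s$.*

*Proof.* Put $h=\eta s$, $\alpha=1+g^Tz$ and $\beta=1+2h$. By (3.2) with $\lambda=\eta$ and $c=h$, the interval $D=[g^Tz,2h]$ is available. We have $1+D=[\alpha,\beta]$ and $\alpha>0$.

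For vectors $\varphi,\psi$ with $\|\varphi\|_1+\|\psi\|_1\le\eta/2$, consider

$$N=[\,\beta(h+\varphi^Tz),\ 3h\alpha+\psi^Tz\,].$$

This is (3.2) with $c=2h+h^2$, $\lambda=\eta(1-h)$ and the coefficient vectors $\beta\varphi$ and $3hg+\psi$. Since $h\le\eta^2$, we have $c\le\eta$ and

$$\|\beta\varphi\|_1+\|3hg+\psi\|_1\le\eta(\tfrac12+4h)\le\lambda.$$

Thus $N$ is available. Its lower endpoint is positive because $|\varphi^Tz|\le h/2$. In the division by $[\alpha,\beta]$, the lower endpoint is therefore divided by $\beta$ and the upper one by $\alpha$. As $s'=\eta h$, we obtain

$$\frac{\eta N}{1+D}-2s'=\Big[-s'+\eta\varphi^Tz,\ \ s'+\frac{\eta\psi^Tz}{1+g^Tz}\Big]. \tag{3.4}$$

All the required components arise from (3.4):

- $\varphi=\psi=0$ gives $[-s',s']$;
- $\varphi=0$, $\psi=\pm f/\eta$ gives $[-s',s'\pm f^Tz/(1+g^Tz)]$;
- $\varphi=\mp f/\eta$, $\psi=0$ gives $[-s',s'\pm f^Tz]$ after the signs of $N$ and of the shift $-2s'$ are reversed.

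Finally, $\|z'\|_\infty\le\kappa s/(1-\kappa s)\le s'$. □

Put $s_j=\eta^{2j+4}\varepsilon/2$. A *scheme* consists of $k$ elementary maps, leading from the scalar $z^0=s_0$ to vectors $z^1,\dots,z^k$, and of a vector $f$ with $\|f\|_1\le\eta$. Its *value* is $v=f^Tz^k$. A scheme is given by its coefficients only; the construction below never computes $z^1,\dots,z^k$ or $v$.

**Proposition 5** *Given a scheme with value $v$, put $\sigma=2\eta s_k$. One can construct in polynomial time:*

*(i) an interval matrix $B^I$ of size $n_0=9+\sum_{j=1}^k(2\dim z^j+2)$ which has property (a), satisfies $\|B^I-I\|\le\frac14$, and has the last pivot $[1+v,1+\sigma]$;*

*(ii) a system in $G_\varepsilon$ of size $n\le n_0+\frac72\log_2(1/\sigma)+17$ for which the algorithm is feasible if and only if $v>0$. In that case*

$$y_{n-1}\supseteq\Big[-\frac\sigma{2v},\frac\sigma{2v}\Big]. \tag{3.5}$$

*Proof.* (i) We begin with two instructions having $p=0$ and $d=0$. The first has $N_1=N_2=\eta Z^0$ and $t=0$, so that $Z^1_1=Z^1_2=\eta^2[-\varepsilon,\varepsilon]$. The second has

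$$N=\tfrac\eta8(Z^1_1-Z^1_2)\,(2,3,1)^T,\qquad t=\tfrac{s_0}2(0,1,-1)^T.$$

It produces $[-s_0,s_0]$, $[-s_0,2s_0]$ and $[-s_0,0]$, a vector holding $z^0$ at level $s_0$. By Proposition 4, another $k$ instructions give a vector holding $z^k$ at level $s_k$. In particular, $|v|\le\sigma/2$. By (3.2), the interval $D^*=[v,\sigma]$ is available, and Proposition 3 yields $B^I$.

(ii) Let $r$ be the least integer such that

$$\gamma=4\Big(\frac23\Big)^r\frac{1+\sigma}\sigma\le\frac12.$$

Then $2\le r\le1+\log_{3/2}(16/\sigma)\le\frac74\log_2(1/\sigma)+8$. Denote the last unknown of $B^I$ by $u$, and append unknowns $w^1,\dots,w^r\in\mathbb R^2$ and $\zeta\in\mathbb R$. Add the term $\gamma\zeta$ to the last row of $B^I$, and append the rows

$$\begin{array}{ll}
w^1_i-\frac12u&(i=1,2),\\[2pt]
w^j_i-\frac34(w^{j-1}_1-w^{j-1}_2)&(i=1,2;\ j=2,\dots,r),\\[2pt]
\zeta-\frac34(w^r_1-w^r_2).
\end{array}$$

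This defines $A^I$ of size $n=n_0+2r+1$. We choose $b^I$ according to (d). Property (a) is clear.

To prove (b), let $A\in A^I$. Inspection of the rows gives $\|A\|\le\frac52$. Suppose that $\|Ax\|_\infty\le1$. Subtracting the two rows of $w^j$ gives $|w^j_1-w^j_2|\le2$ for each $j$. Hence $\zeta$ and the components of $w^2,\dots,w^r$ are at most $\frac52$ in absolute value. Each $B\in B^I$ has $\|B^{-1}\|\le\frac43$, so the first $n_0$ unknowns are bounded by $\frac43(1+\frac52\gamma)\le3$. It follows that $|w^1_i|\le\frac52$. Thus $\|x\|_\infty\le3$, which proves (b).

To prove (c), take the vector $x$ with $\xi^0=1$, $\xi^1=(\eta,\eta)^T$ and all other components zero. By the choice of the first two instructions, $A_cx=e_1$. The only nonzero column of $|A_c^{-1}|\Delta$ is therefore the second one, equal to $\varepsilon|x|$. Since $x_2=u_1=0$, the square of this matrix vanishes.

We now follow the elimination. The first $n_0$ pivots are those of $B^I$. They are dominant by Proposition 1, since the entries below them have magnitude at most $\frac12$. Eliminating $u$ puts into the last column of both rows of $w^1$ the interval

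$$V_1=\frac{\gamma}{2[1+v,1+\sigma]},\qquad\text{of width}\qquad\omega=\frac\gamma2\cdot\frac{\sigma-v}{(1+v)(1+\sigma)}.$$

The next $2r$ pivots equal 1 and the entries below them have magnitude at most $\frac34$, which proves (e). Eliminating $w^j$ adds

$$V_{j+1}=\tfrac34V_j-\tfrac34V_j$$

to the last column in the rows of $w^{j+1}$, or in the last row if $j=r$. This interval is symmetric about zero and has width $(\frac32)^j\omega$. By the choice of $\gamma$, the radius of $V_{r+1}$ is $(\sigma-v)/(\sigma(1+v))$. Hence the last pivot is

$$1+V_{r+1}=[\mu,2-\mu],\qquad\mu=\frac{v(1+\sigma)}{\sigma(1+v)}. \tag{3.6}$$

It excludes zero exactly when $v>0$.

Let $v>0$. The right-hand side remains equal to the last column throughout (2.1). Thus $y_n=[\mu,2-\mu]/[\mu,2-\mu]$ and $y_{n-1}=V_r-V_ry_n$. The interval $V_r$ is symmetric with radius $\frac23(1-\mu)$, and $|y_n|=(2-\mu)/\mu$. Therefore $y_{n-1}$ is symmetric with radius

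$$\frac{4(1-\mu)}{3\mu}=\frac{4(\sigma-v)}{3v(1+\sigma)}\ge\frac\sigma{2v}, \tag{3.7}$$

where we used $v\le\sigma/2$ and $\sigma\le\frac13$. This proves (3.5). □

## 4 Main results

**Theorem 1** *For each rational $\varepsilon\in(0,\frac1{16}]$ and each integer $m\ge0$ there is a system in $G_\varepsilon$ of size*

$$n\le34m+4\log_2(1/\varepsilon)+130$$

*for which the exact interval Gaussian algorithm, with or without partial pivoting, is feasible and gives*

$$\underline y_{n-1}\le-\varepsilon^{-2^m},\qquad\overline y_{n-1}\ge\varepsilon^{-2^m},$$

*whereas $\underline x_{n-1}=\overline x_{n-1}=0$. The system can be constructed in time polynomial in $m$ and in the length of $\varepsilon$.*

**Comments.** 1) For fixed $\varepsilon$ and large $m$, the overestimation is at least $2^{2^{cn}}$ with an absolute constant $c>0$, although all data are bounded by 3. 2) By Theorem 2(i), applied after clearing denominators, data of polynomial length never lead to an overestimation beyond $2^{2^{O(n)}}$. 3) A polynomial-time algorithm cannot write down numbers of this magnitude as fractions. Hence, for large $m$, every polynomial-time algorithm that returns a rational enclosure for these systems gives a narrower $(n-1)$st component.

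*Proof.* We use a scheme with $k=m+1$ maps. Put $\tau_0=z^0=s_0$, and for $j=1,\dots,k$ put

$$z^j=\Big(a_j,\ \frac{a_j}{1+a_j}\Big)^T,\qquad a_j=\frac\kappa2\tau_{j-1},\qquad\tau_j=z^j_1-z^j_2.$$

These maps are elementary. As the value of the scheme we take $v=\eta\tau_k/2$. We have

$$0<\tau_j=\frac{a_j^2}{1+a_j}\le\eta^2\tau_{j-1}^2.$$

The ratios $\theta_j=\tau_j/s_j$ thus satisfy $\theta_0=1$ and $\theta_j\le s_{j-1}\theta_{j-1}^2\le\varepsilon\theta_{j-1}^2$. Consequently $\theta_k\le\varepsilon^{2^k-1}\le\varepsilon^{2^m}$, and

$$v>0,\qquad\frac\sigma{2v}=\frac2{\theta_k}\ge\varepsilon^{-2^m}. \tag{4.1}$$

Now apply Proposition 5(ii). The bound on $n$ follows from $n_0=6m+15$ and $\log_2(1/\sigma)=8m+28+\log_2(1/\varepsilon)$. □

The *height* of a fraction $p/q$ in lowest terms is $\max\{|p|,|q|\}$.

**Theorem 2** *Consider systems (1.1) of size $n$ whose endpoints are integers of absolute value at most $H$.*

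*(i) If the exact algorithm is feasible, under any rule for interchanges, then each endpoint of the enclosure has height at most $(2H)^{3^n}$.*

*(ii) If $n\ge2$ and $H\ge n^25^n$, then there is such a system with one nondegenerate coefficient for which the algorithm is feasible, partial pivoting makes no interchange, and an endpoint of $y_n$ has height at least $H^{3^n/72}$.*

**Comments.** 1) For $H=n^25^n$, the input has $O(n^3)$ bits and the output has $\Omega(n3^n)$ bits. 2) Up to row scaling, the example is the positive definite matrix $(\min\{i,j\})$ with its first entry slightly widened.

*Proof.* (i) Suppose that all endpoints at stage $k$ are written over a common denominator $S>0$, and that $S$ and all numerators are bounded in absolute value by $H_k$. We may take $H_1=H$. Let the pivot be $[p/S,q/S]$, so that $pq>0$. Each endpoint in (2.1) is attained at endpoints of the four operands. It therefore has the form

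$$\frac{(ap-bc)q}{Spq}\qquad\text{or}\qquad\frac{(aq-bc)p}{Spq},$$

where $a,b,c$ are numerators at stage $k$. Thus we may take $H_{k+1}=2H_k^3$, which gives $2H_k^2=(2H^2)^{3^{k-1}}$.

Next suppose that the endpoints of $y_{k+1},\dots,y_n$ have a common denominator $E$, and that $E$ and their numerators are bounded by $M_{k+1}$. We start with $M_{n+1}=1$. In (2.2) the denominator $S$ cancels. Hence $Epq$ is a common denominator for $y_k,\dots,y_n$, and we may take $M_k=(n-k+1)H_k^2M_{k+1}$. Since $n!\le2^{3^n/2}$,

$$M_1\le n!\,(2H^2)^{(3^n-1)/2}\le(2H)^{3^n}.$$

(ii) Let $K=\lfloor H/n^2\rfloor\ge5^n$. Consider first the system with right-hand side $e_n$ and

$$a_{11}=\Big[1,\frac K{K-1}\Big],\qquad a_{ij}=\min\{i,j\}\quad\text{otherwise}.$$

As long as the pivots are positive, (2.1) gives

$$a^{(k)}_{ij}=\min\{i,j\}-k+[l_k,u_k]\qquad(2\le k\le i,j\le n),$$

where $l_2=1$, $u_2=1+1/K$ and

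$$l_{k+1}=1-\frac{u_k^2-l_k^2}{l_k},\qquad u_{k+1}=1+\frac{u_k^2-l_k^2}{u_k}. \tag{4.2}$$

Thus $l_k\le1\le u_k$, and the widths $\omega_k=u_k-l_k$ satisfy

$$\omega_{k+1}=\omega_k\Big(4+\frac{\omega_k^2}{l_ku_k}\Big)\le5\omega_k$$

whenever $\omega_k\le\frac12$. By induction, $\omega_k\le5^{k-2-n}$ and $l_k>\frac12$ for $2\le k\le n$. Hence the algorithm is feasible and $y_n=[1/u_n,1/l_n]$.

Multiply the $i$th equation by $(n+1-i)(K-1)$. The data become integers bounded by $n^2K\le H$. Each row of a reduced system is multiplied by the same factor as the original row, so the enclosure is unchanged. The first pivot is now dominant. So is the $k$th for $2\le k<n$, because

$$(n+1-k)l_k-(n-k)u_k=l_k-(n-k)\omega_k>0.$$

It remains to exclude cancellation in the fractions. By (4.2), we have $l_k=P_k/S_k$ and $u_k=Q_k/S_k$ for the positive integers defined by $(P_2,Q_2,S_2)=(K,K+1,K)$ and

$$S'=SPQ,\qquad P'=S'-QR,\qquad Q'=S'+PR,\qquad\text{where }R=Q^2-P^2.$$

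Here primes denote the passage from $k$ to $k+1$. We claim that for each $k$,

$$\gcd(R,SPQ)=1. \tag{4.3}$$

For $k=2$ this holds because $R=2K+1$. Assume (4.3), and let a prime $\pi$ divide both $R'$ and $S'P'Q'$.

- If $\pi\mid S'$, then $R'\equiv(P^2-Q^2)R^2=-R^3\pmod\pi$. So $\pi$ divides both $R$ and $S'=SPQ$, contrary to (4.3).
- If $\pi\nmid S'$, then $\pi$ divides one of $P',Q'$, and hence both, because $\pi\mid R'$. It therefore divides $PP'+QQ'=S'(P+Q)$, hence $P+Q$, hence $R$. But then it divides $P'+QR=S'$, again a contradiction.

This proves (4.3). In particular, $P_n$ and $Q_n$ are coprime, so $\gcd(S_n,P_n)\gcd(S_n,Q_n)\le S_n$. One of the endpoints $S_n/Q_n$ and $S_n/P_n$ of $y_n$ thus has a numerator at least $\sqrt{S_n}$ in lowest terms.

Finally, $S_{k+1}=S_k^3l_ku_k\ge S_k^3/2$, whence $S_n\ge(K/2)^{3^{n-2}}$. Since $H<n^2(K+1)\le K^2$ and $K\ge25$, we have $K/2\ge H^{1/4}$. Therefore $\sqrt{S_n}\ge H^{3^n/72}$. □

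**Theorem 3** *Feasibility of the exact interval Gaussian algorithm on rational data, with or without partial pivoting, can be decided in polynomial time with an oracle for PosSLP. Conversely, for each rational $\varepsilon\in(0,\frac1{16}]$, PosSLP has a polynomial-time many-one reduction to feasibility on systems in $G_\varepsilon$.*

**Comments.** 1) The algorithm may break down on a regular interval matrix (Reichmann [12]). Feasibility criteria are known for H-matrices and other special classes (Alefeld [1], Mayer and Rohn [10], Mayer [9]). By Theorem 3, a necessary and sufficient criterion checkable in polynomial time, even for one interval coefficient, would put PosSLP in P. 2) The sum-of-square-roots problem reduces to PosSLP [3]. For conditional evidence that PosSLP is hard, see Bürgisser and Jindal [4]. We do not claim NP-hardness.

*Proof.* The algorithm makes $O(n^3)$ arithmetic operations and comparisons on endpoints, so the first assertion follows from Proposition 2.

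For the converse, we first show that three elementary maps realize

$$z\mapsto c\,(z,\ z_jz),\qquad c=\kappa^5/2, \tag{4.4}$$

for any prescribed index $j$. The first map produces $(\kappa z,t)$, where $t=\kappa z_j/(1+\kappa^2z_j)$. Since $1-\kappa t=1/(1+\kappa^2z_j)$, a second map produces

$$\Big(\kappa^2z,\ \frac{\kappa^2z}{1-\kappa t}\Big)=(\kappa^2z,\ \kappa^2z+\kappa^4z_jz).$$

The third takes $\kappa^3/2$ times the first block, and $\kappa/2$ times the second block minus the first. This gives (4.4).

Now let $\nu_0,\dots,\nu_\ell$ be defined by a straight-line program. Suppose that our scheme has reached the vector $z=\lambda\nu$, where $\nu=(\nu_0,\dots,\nu_{k-1})$ and $\lambda>0$. Initially this holds with $k=1$ and $\lambda=s_0$.

If $\nu_k=\nu_i\pm\nu_j$, we apply the elementary map $z\mapsto\frac\kappa2(z,z_i\pm z_j)$.

If $\nu_k=\nu_i\nu_j$, we apply (4.4) and obtain $(c\lambda\nu,\ c\lambda^2\nu_j\nu)$. The leading component of this vector is $c\lambda$. Applying (4.4) again, with this component as the multiplier, we obtain a vector containing $c^3\lambda^2\nu$ and $c^2\lambda^2\nu_i\nu_j$. One more elementary map selects these components and multiplies them by $\kappa$ and $\kappa c$, respectively. The result is $\kappa c^3\lambda^2(\nu,\nu_k)$.

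In both cases we reach a positive multiple of $(\nu_0,\dots,\nu_k)$, and the coefficients used do not depend on $\lambda$. After at most $7\ell$ maps of dimension $O(\ell)$, we take $\eta$ times the last component as the value $v$. Then $v>0$ if and only if $\nu_\ell>0$, and Proposition 5(ii) completes the reduction. □

## 5 Application 1: outward rounding

Rounding keeps the numbers short, but it may destroy feasibility. Run the algorithm on the system of Theorem 1, in the same pivot order, in binary floating-point arithmetic with $t$-digit mantissas and unrestricted exponents. Assume that the data and all results are rounded outward to the nearest machine numbers. Then the computation breaks down unless

$$t\ge2^m\log_2(1/\varepsilon)-2. \tag{5.1}$$

Indeed, the computed last pivot contains the interval (3.6), and $\mu\le2\varepsilon^{2^m}\le\frac18$ by (3.7) and (4.1). Its lower endpoint is a difference $\alpha-\beta$ of machine numbers, rounded down. Here $\beta$ is the upper endpoint of an interval containing $\frac34V_r$, so $\beta\ge(1-\mu)/2\ge\frac14$. If the pivot excludes zero, then $\alpha>\beta\ge\frac14$. Both numbers are then multiples of $2^{-t-1}$, so the rounded difference is at least $2^{-t-1}$. Hence $2^{-t-1}\le\mu$, which gives (5.1).

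Thus exponentially many digits may be needed merely to finish a computation that is feasible in exact arithmetic.

## 6 Application 2: diagonally dominant systems

By Proposition 1, the algorithm is always feasible if $\|B^I-I\|\le\frac14$. Computing its exact result remains difficult even then. For the system $B^Ix=e_{n_0}$ with the matrix of Proposition 5(i), we have

$$\overline y_{n_0}=1/(1+v).$$

With the scheme from Theorem 3, this shows that deciding whether $\overline y_{n_0}<1$ is PosSLP-hard. With the scheme from Theorem 1, we get $n_0=6m+15$ and $0<1-\overline y_{n_0}<\varepsilon^{2^m}$, so the denominator of $\overline y_{n_0}$ has exponentially many digits. Both statements concern strictly diagonally dominant matrices with one nondegenerate coefficient.

## 7 Application 3: explicit bounds and preconditioning

In [13] the same negative conclusion is drawn for the Gaussian algorithm, for explicit bounds, and for midpoint preconditioning. The family $G_\varepsilon$ separates the first method from the other two.

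For a real right-hand side $b$, the explicit bound is

$$|x-x_c|\le(I-|A_c^{-1}|\Delta)^{-1}|A_c^{-1}|\Delta|x_c|,\qquad x_c=A_c^{-1}b.$$

On $G_\varepsilon$ we have $x_c=e_n$ and $\Delta e_n=0$, so this bound has no overestimation. The preconditioned matrix $A_c^{-1}A^I$ differs from $I$ only in the off-diagonal entries of its second column, and the preconditioned right-hand side is $e_n$. On this system, (2.1) and (2.2) return exactly $e_n$. Hence preconditioning may reduce the overestimation from a doubly exponential value to zero.

## 8 Concluding remark

The base 3 in Theorem 2 is exact, but the corresponding base for the overestimation is not determined here. For data of polynomial length, the logarithm of the worst overestimation grows exponentially with a base between $2^{1/34}$ and 3. The examples of Theorem 1 depend on the exact cancellation in (3.4) and on the pivot order. They say nothing about typical data, or about the best order of elimination for a given system.
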